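# A LOWER BOUND FOR ALL FAIR EXTREME POINT METHODS FOR LINEAR PROGRAMMING

Claude

*Autonomous unpublished manuscript*

We study methods that pass from one extreme point to another by bringing into the basis any number of variables with positive reduced cost. Such a method is *$q$-fair* if no variable has positive reduced cost at more than $q$ consecutive extreme points. For $d\ge 18$ and $n\ge C d q^2\log 2q$, where $C$ is an absolute constant, we construct a nondegenerate linear program with at most $n$ variables, at most $d$ of them nonbasic. From a given start, every $q$-fair method needs at least $(n/(Cdq^2\log 2q))^{\lfloor d/6\rfloor-2}$ steps on this program, although $3n$ simplex pivots suffice. The method may have unlimited memory and may know the optimal solution. When $n$ exceeds a suitable polynomial in $d$, this gives a lower bound of $n^{\Omega(d)}$ for the least recently basic rule, for the random edge rule, and for every rule that resorts to one of them at regular intervals.

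*Key words:* Simplex Method, Pivot Rules, Least Recently Basic Rule, Feasible Directions, Lower Bounds.

## 1. Introduction

Our subject is the problem

$$\text{maximize } cx \quad\text{subject to}\quad Ax=b,\quad x\ge 0, \tag{LP}$$

where $A$ has $m$ independent rows and $n$ columns. A basis leaves $d=n-m$ variables nonbasic. We call a nonbasic variable *attractive* if its reduced cost is positive.

Kallio and Porteus [10] added two ingredients to the simplex method. An iteration may increase any combination of attractive variables, with arbitrary weights. Also, the nonbasic variables are kept in chronological order, and the candidate that has waited longest is the one to enter the basis. They proved finite convergence under nondegeneracy, without a bound on the number of iterations.

Both ingredients look like remedies for the slow examples of Klee and Minty [11], in which a decisive variable stays attractive for exponentially many pivots and is ignored. One could move all attractive variables together, or use the chronological order to decide which of them moves. More generally, one could use any strategy at all, provided that no attractive variable is kept waiting for long.

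We show that, for methods that move between extreme points, every remedy of this kind fails. If waiting is limited to $q$ steps, then a single linear program forces all such methods to take

$$\left(\frac{n}{C\,d\,q^2\log 2q}\right)^{\lfloor d/6\rfloor-2}$$

steps, provided that $d\ge18$ and the base is at least 1 (Theorem 9). There are at most $n^d$ bases, so the exponent is optimal up to a constant factor. The same program has a simplex path of linear length to the optimum. Thus fairness itself causes the slowness.

The earlier bounds known to us concern particular rules, or classes of rules restricted in how they compare the candidates (Section 7). Here only the resulting path is restricted. Among the special cases is, to our knowledge, the first superpolynomial lower bound on linear programs for the least recently basic rule.

The construction is a counter whose digits are guarded by *locks*. A lock is a point of a subdivided quadrilateral, and its digit can move only when that point is at a corner. The point is drawn towards a corner along a long corridor of short edges. Each move of the counter turns the objective within the quadrilateral. Fairness then forces the point to abandon its corridor and start a new one. Only the lock of the lowest unfinished digit is sent along a corridor short enough to complete.

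## 2. Preliminaries

As in [10], (LP) is *nondegenerate* if $B^{-1}b$ has no zero component for any basis matrix $B$. Logarithms are to base 2.

A *walk* is a sequence of feasible bases $\beta_0,\dots,\beta_N$, with consecutive members distinct, such that

1\*. every variable in $\beta_{t+1}-\beta_t$ is attractive at $\beta_t$.

The walk is *$q$-fair* if in addition

2\*. no variable is attractive at $q+1$ consecutive bases.

Under nondegeneracy the objective increases at each step of a walk. Every simplex path is a walk. So is the sequence of extreme points visited by a method of [10] that, after leaving an extreme point, moves only positive nonbasic variables until it reaches the next one.

It is convenient to build the example from inequalities.

**Lemma 1.** *Let $P\subseteq\mathbf R^d$ be given by $n$ rational inequalities, and let a rational linear objective be given. Suppose that $P$ has a vertex and that exactly $d$ inequalities are tight at each vertex. Then there is a nondegenerate* (LP) *of polynomial size, with one variable for each inequality, such that:*

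(i) *its feasible bases correspond to the vertices of $P$, the nonbasic variables being the tight inequalities;*

(ii) *a variable is attractive if and only if the objective increases along the edge that leaves its inequality.*

**Proof.** Taking the slacks as variables gives (i) and (ii), and every feasible basis has $B^{-1}b>0$. Now add $(\epsilon,\epsilon^2,\dots,\epsilon^m)$ to $b$. Each component of each $B^{-1}b$ becomes a nonzero polynomial in $\epsilon$. For small $\epsilon>0$ it is nonzero, and it keeps its old sign if it had one. Hence the feasible bases are unchanged, and so are the reduced costs. By Cramer's rule, an $\epsilon$ of polynomial size suffices. ∎

In these terms, 1\* says that every tight inequality that is not attractive remains tight at the next vertex.

The next lemma provides one corner of a lock.

**Lemma 2.** *For each $h\ge1$ there is a convex piecewise linear function $F_h(\xi,\zeta)\geq 0$ on the quadrant $\xi,\zeta\ge0$ whose epigraph is a simple polyhedron with the following properties.*

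(i) *There are $2^h$ vertices with $\zeta=0$, called leaves. They form a path, the corridor, from the first leaf $(h,0,0)$ to the last leaf $(0,0,h)$. Along it $\xi$ strictly decreases.*

(ii) *The other bounded edges form a complete binary tree of depth $h$ with these leaves and with root $(0,1,0)$. The coordinate $\zeta$ strictly increases from child to parent.*

(iii) *The unbounded edges run along the three coordinate axes, from the first leaf, the root and the last leaf.*

(iv) *$F_h$ has $2^h-1$ linear pieces besides the zero piece. Each of them defines a bounded facet containing exactly two leaves, which are consecutive. Also, $F_h=0$ wherever $\xi/h+\zeta\ge1$.*

(v) *All coordinates of vertices are multiples of $3^{-h}$ in $[0,h]$.*

**Remark.** Crossing the corridor takes $2^h-1$ steps, whereas climbing from any leaf to the root takes only $h$.

**Proof.** For $h=1$, cut the apex off the nonnegative octant by the plane through the three unit vectors. To pass from $h$ to $h+1$, cut off every leaf. The cutting plane meets each bounded edge at that leaf one third of the way along, and meets an unbounded edge at distance 1. These cuts are disjoint.

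Each leaf is replaced by a triangle. Two vertices of the triangle are consecutive new leaves. The third lies inside the old tree edge and becomes their parent. Every older bounded facet retains one shortened corridor edge.

The inner normal of a new facet is a positive combination of the three inner normals at the removed leaf. Its last component is therefore positive, so the polyhedron remains an epigraph. In particular no corridor edge is vertical, and $\xi$ is strictly monotone along the corridor. The last assertion of (iv) follows from (iii) and convexity. The other assertions follow by induction. ∎

## 3. The counter and the locks

Fix positive integers $k$, $M$ and $q$.

The counter has *digits* $i=1,\dots,k+2$. Put $M_1=M_2=1$ and $M_i=M$ for $i\ge3$. A *position* is a vector $p$ with $p_i\in\{0,\dots,M_i\}$. It determines signs

$$\pi_{k+2}=1,\qquad \pi_{i-1}=(-1)^{p_i}\pi_i\quad(i\ge3),\qquad \pi_1=\pi_2 .$$

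Let $\sigma_i=\pi_i$ if $p_i=M_i$, let $\sigma_i=-\pi_i$ if $p_i=0$, and let $\sigma_i=0$ otherwise. Digit $i$ is *finished* if $\sigma_i=1$. To *advance* an unfinished digit is to replace $p_i$ by $p_i+\pi_i$.

The *schedule* $p^0,p^1,\dots,p^T$ starts at $p^0=0$ and always advances the lowest unfinished digit. When a digit $i\ge3$ advances, all lower signs are reversed, so each lower digit has its whole range to cross again. Hence the distances still to be crossed by digits $3,\dots,k+2$ count down in base $M+1$, and digits 1 and 2 advance once for each count. It follows that

$$T=3(M+1)^k-1. \tag{1}$$

Each digit $i$ has two *locks* $\ell=(i,\varepsilon)$, where $\varepsilon=\pm1$. Such a lock is *ready* at $p$ if digit $i$ is unfinished and $\varepsilon=\pi_i(-1)^{p_i}$. It is *due* if it is ready and all lower digits are finished. Exactly one lock is due at $p^r$ for each $r<T$. Put $\theta_\ell=\min(i,3)-1$. Then $\ell$ can be due at $p^r$ only if $r\equiv\theta_\ell \pmod 3$.

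Let $Q$ be the convex quadrilateral with corners

$$o_1=(1,0),\quad o_2=(2,0),\quad o_3=(2,2),\quad o_4=(0,1).$$

Corner indices are read modulo 4. Side $j$ ends at $o_j$ and has direction $s_j=o_j-o_{j-1}$:

$$s_1=(1,-1),\quad s_2=(1,0),\quad s_3=(0,2),\quad s_4=(-2,-1).$$

Each lock will be driven around $Q$ by a *price* vector that depends on the position.

**Lemma 3.** *Let $K=16k+35$. For each lock $\ell$ there is a function*

$$y_\ell(p)=y_\ell^0+\sum_i\pi_i\,\gamma_{\ell i}(p_i) \tag{2}$$

*with values in $\mathbf R^2$ such that, for every $r$, the vector $y=y_\ell(p^r)$ satisfies $1\le|ys_j|\le6K$ for all $j$, with the following signs.*

| Case (modulo 3) | Signs of $ys_1,\dots,ys_4$ | Target | Source |
|---|---|---|---|
| $r\equiv\theta_\ell$, $\ell$ due | $+\ +\ -\ +$ | 2 | 4 |
| $r\equiv\theta_\ell$, $\ell$ not due | $+\ -\ -\ +$ | 1 | 4 |
| $r\equiv\theta_\ell+1$ | $+\ +\ +\ -$ | 3 | 1 or 2 |
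| $r\equiv\theta_\ell+2$ | $-\ -\ +\ +$ | 4 | 3 |

**Remark.** The *target* is the index of the corner of $Q$ that maximizes the price. The *source* is the target at $p^{r-1}$. For $r=0$ we define the source by the table, choosing 1 in the third row.

**Proof.** Constants, the $\sigma_i$, and the $\pi_i(-1)^{p_i}$ are scalar functions of the form (2). So are

$$\chi_0=\tfrac12(1-\sigma_1),\qquad \chi_1=\tfrac12(\sigma_1-\sigma_2),\qquad \chi_2=\tfrac12(1+\sigma_2)$$

and, for $\ell=(i,\varepsilon)$,

$$\rho_\ell=2\sigma_i-1+4\bigl(1-\varepsilon\pi_i(-1)^{p_i}\bigr)+4\sum_{i'<i}(1-\sigma_{i'}).$$

At $p^r$ we have $\chi_\theta=1$ if $r\equiv\theta$, and $\chi_\theta=0$ otherwise. The number $\rho_\ell$ is an odd integer with $|\rho_\ell|\le8k+17$. It is negative exactly when $\ell$ is due.

With $\theta=\theta_\ell$, and subscripts of $\chi$ read modulo 3, set

$$y_\ell=K\bigl[\chi_\theta\cdot(0,-1)+\chi_{\theta+1}\cdot(2,1)+\chi_{\theta+2}\cdot(-1,1)\bigr]-\rho_\ell\cdot(1,0).$$

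The products of the three bracketed vectors with $s_1,\dots,s_4$ are

$$(1,0,-2,1),\qquad(1,2,2,-5),\qquad(-2,-1,2,1).$$

The last term of $y_\ell$ changes each $ys_j$ by at most $2|\rho_\ell|<K$. It therefore decides a sign only at the zero entry, where $ys_2=-\rho_\ell$. All the $ys_j$ are nonzero integers of absolute value at most $6K$. ∎

We now subdivide $Q$. Let $h$ be the least positive integer with $2^h\ge8q^2(h+1)$. Put

$$S=2q(h+1),$$

and let $L=2^{h_2}$ be the power of two with $S\le L<2S$. Then $h_2<h$ and $2^h=O(q^2\log 2q)$. Moreover,

$$q+1<L,\qquad S+qL+q+2\le 4qS\le 2^h. \tag{3}$$

Put $h_1=h_3=h_4=h$. Thus corner 2 will have a short corridor, and the other corners long ones.

Let $\delta=3^{-h}/(36Kh)$ and $\eta=3^{-h}\delta/(2h)$. Define $f_j$ on $Q$ by

$$f_j\bigl(o_j-\delta\xi s_j+\tfrac13\zeta s_{j+1}\bigr)=\eta F_{h_j}(\xi,\zeta),$$

and let

$$f=\max_j f_j,\qquad E=\{(z,\varphi)\mid z\in Q,\ \varphi\ge f(z)\}.$$

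By Lemma 2(iv), the $f_j$ are supported on four disjoint closed triangles at the corners of $Q$. So $E$ is a simple polyhedron. Over corner $j$ it has a copy of the tree and corridor of Lemma 2, which we call *tree $j$* and *corridor $j$*. Corridor $j$ lies over side $j$. An edge joins the root of tree $j$ to the first leaf of tree $j+1$.

The last leaf of tree $j$ lies over $o_j$ and is called an *exit*. The only unbounded edges of $E$ are the four vertical rays at the exits. If $\Lambda=3\cdot2^h+L$ is the number of leaves, then $E$ has $2\Lambda-4$ vertices and $f$ has $\Lambda-3$ linear pieces.

Give each bounded edge of $E$ a *forward* direction and a *type*:

- An edge of corridor $j$ points towards the exit and has type $j$.
- An edge of tree $j$ points towards the root and has type $j+1$.
- The edge from the root of tree $j$ to tree $j+1$ points towards the latter and has type $j+1$.

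**Lemma 4.** *Suppose that $1\le|ys_j|\le6K$ for all $j$, and that $|\lambda|\le1$. Then the forward change of $yz+\lambda f(z)$ along an edge of type $j$ is nonzero and has the sign of $ys_j$.*

**Proof.** Along an edge of type $j$ that is not a tree edge, $z$ changes by a multiple of $s_j$ with coefficient at least $3^{-h}\delta$.

Along a tree edge of type $j$, it changes by $\frac13\Delta\zeta\, s_j-\delta\,\Delta\xi\, s_{j-1}$, where $\Delta\zeta\ge3^{-h}$ and $|\Delta\xi|\le h$. The product of $y$ with the first term has absolute value at least $3^{-h}/3$. Its product with the second has absolute value at most $6Kh\delta=3^{-h}/6$.

In both cases $yz$ changes with the sign of $ys_j$, by at least $3^{-h}\delta$. This exceeds any change of $\lambda f$, since $0\le f\le\eta h=3^{-h}\delta/2$. ∎

## 4. The linear program

There are two real variables $u_i,v_i$ for each digit, and a variable $z_\ell\in\mathbf R^2$ for each lock. The dimension is $6k+12$, which is three times the number of locks.

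Put $U_1=U_2=0$, $U_3=u_1+u_2$, and $U_i=u_{i-1}$ for $i\ge4$. With constants $R_i$ to be chosen below, define the affine functions

$$a_{i\nu}=R_i\nu+(-1)^\nu U_i+\sum_\ell\gamma_{\ell i}(\nu)\,z_\ell\qquad(\nu=0,\dots,M_i).$$

Write $f_{ie}$ for $f(z_\ell)$ with $\ell=(i,(-1)^e)$. The polyhedron $P$ is defined by $z_\ell\in Q$ for every lock and by the following conditions for every digit:

$$\begin{aligned}
a_{i0}-u_i+f_{i0}&\le0 &&(e=0),\\
v_i+e\,u_i-\sum_{\nu=1}^{e-1}a_{i\nu}+f_{ie}&\le0 &&(1\le e\le M_i),\\
u_i-a_{iM_i}+f_{i,M_i+1}&\le0 &&(e=M_i+1).
\end{aligned} \tag{4}$$

Condition $e$ stands for a *group* of linear inequalities, one for each piece of $f$. This group belongs to the lock $(i,(-1)^e)$. It is *tight* if one of its inequalities is tight. The objective is to maximize

$$u_{k+2}+\sum_\ell y^0_\ell z_\ell .$$

The number of inequalities is

$$n'=(k(M+2)+6)(\Lambda-3)+8(k+2)=O(kMq^2\log2q). \tag{5}$$

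To choose the $R_i$, put

$$\tau_{i0}=a_{i0}+f_{i0},\qquad \tau_{iM_i}=a_{iM_i}-f_{i,M_i+1},$$

$$\tau_{i\nu}=a_{i\nu}+f_{i\nu}-f_{i,\nu+1}\quad(0<\nu<M_i).$$

The first and last conditions of (4) say that $\tau_{i0}\le u_i\le\tau_{iM_i}$. The difference $\tau_{i\nu}-R_i\nu$ involves only the locks and the lower digits. By induction on $i$, it is bounded when their constraints hold. Choose $R_i$ to be an integer just above twice such a bound. Then

$$\tau_{i0}<\tau_{i1}<\dots<\tau_{iM_i}\qquad\text{and}\qquad |u_i|\le(M+1)R_i. \tag{6}$$

In particular, all data have size polynomial in $n'$.

**Lemma 5.** (i) *The vertices of $P$ correspond one to one to the choices of a position $p$ and of a vertex $(z_\ell,f(z_\ell))$ of $E$ for each lock. At such a vertex, the tight groups of digit $i$ are $p_i$ and $p_i+1$. Each lock has exactly three tight inequalities, corresponding to the three facets of $E$ at its vertex.*

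(ii) *The objective value at this vertex is*

$$\sum_i\pi_iR_ip_i+\sum_\ell\bigl[y_\ell(p)z_\ell+\lambda_\ell(p)f(z_\ell)\bigr],\qquad \lambda_\ell(p)\in\{-1,0,1\}. \tag{7}$$

*Advancing an unfinished digit, with all locks fixed, increases this value.*

(iii) *Release one tight inequality of a lock $\ell=(i,\varepsilon)$. If the corresponding edge of $E$ is bounded, then the resulting edge of $P$ moves $\ell$ along it and keeps the position and the other locks. Otherwise $\ell$ is at an exit. In that case the edge of $P$ is improving if and only if $\ell$ is ready, and it then advances digit $i$ and keeps all locks.*

**Proof.** Fix all $z_\ell$ and the digits below $i$. For $0<\nu<M_i$, the left side of condition $\nu+1$ minus that of condition $\nu$ is $u_i-\tau_{i\nu}$. By (6), the feasible $(u_i,v_i)$ therefore form the region below a concave polygonal chain. The chain has one vertex for each $\nu=0,\dots,M_i$. There $u_i=\tau_{i\nu}$, and exactly the groups $\nu$ and $\nu+1$ are tight. Elsewhere at most one group is tight.

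It follows that, at any point of $P$, each lock has at most one tight group. If it has none, then at most two of its inequalities are tight, both sides of $Q$. If it has one, then its tight inequalities correspond to the facets of $E$ through $(z_\ell,f(z_\ell))$. There are at most three of these, and three only at a vertex of $E$.

Since the dimension is three times the number of locks, every vertex of $P$ has the form stated in (i). Conversely, a position and a choice of vertices of $E$ determine exactly one point of $P$ with these tight inequalities, and this point is therefore a vertex.

At a vertex, $u_i=\tau_{ip_i}$ for all $i$. Substitute these equations into the objective from the highest digit downwards. The variable $u_i$ appears with coefficient $\pi_i$, and (7) follows from (2). Changing $p_i$ alone from $\nu$ to $\nu'$ changes the objective by $\pi_i(\tau_{i\nu'}-\tau_{i\nu})$. With (6), this proves (ii).

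For a bounded edge of $E$, the two vertices of $P$ described in (iii) share all tight inequalities but one, so they are adjacent. For a vertical ray, all $z_\ell$ stay fixed and the tight group of $\ell$ is released. Releasing group $p_i$ leads to the value $p_i+1$, and releasing group $p_i+1$ leads to $p_i-1$. If that value is out of range, the edge is a ray on which only $v_i$ changes. Thus the edge is improving exactly when it advances digit $i$. This happens exactly when digit $i$ is unfinished and the released group $e$ has $(-1)^e=\pi_i(-1)^{p_i}$. ∎

The *initial vertex* has position $p^0$, with each lock at the first leaf of its source tree.

**Lemma 6.** *There is a simplex path of at most $3n'$ pivots from the initial vertex to an optimal vertex.*

**Remark.** This path works on one lock at a time and keeps all the others waiting.

**Proof.** Take the highest unfinished digit and its ready lock. Consider the face of $P$ on which the tight inequalities of all other locks stay tight. Its vertices have the present position or the position obtained by advancing that digit. Only $2\Lambda-4$ of them have the present position, and none of these is optimal on the face, by Lemma 5(ii). So at most $2\Lambda-4$ improving pivots advance the digit. This does not affect its own sign or any higher one. Hence $kM+2$ advances finish all digits.

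No lock is now ready. By (7), each of the $2k+4$ locks can be optimized separately, in at most $2\Lambda-4$ pivots. No improving edge then remains. The total is at most $(kM+2k+6)(2\Lambda-4)\le3n'$. ∎

## 5. Proof of the lower bound

Fix a position $p^r$ and a lock. Its *transit trees* are the trees from the source up to, but excluding, the target, in cyclic order. There are one or two of them. Lemma 3 gives

$$ys_j>0,\quad ys_{j+1}>0\quad\text{for a transit tree } j,$$

$$ys_j>0>ys_{j+1}\quad\text{for the target } j.$$

**Lemma 7.** *Consider one step of a walk from a vertex with position $p^r$. Let $\ell$ be a lock that is not both ready and at an exit. In each of the following cases, the tight group of $\ell$ stays tight.*

(i) *The lock is at a leaf of a transit tree $j$. Then the inequality for side $j$ of $Q$ is attractive. The lock stays, or moves to the next leaf, or moves to a nonleaf vertex of the same tree.*

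(ii) *The lock is at a nonleaf vertex of a transit tree. Then exactly one of its inequalities is attractive. The lock stays or moves to the parent; from the root, it stays or moves to the first leaf of the next tree.*

(iii) *The lock is at a leaf of the target tree other than the exit. Then exactly one of its inequalities is attractive. The lock stays or moves to the next leaf.*

**Proof.** By Lemmas 4 and 5, the improving edges are determined by the signs above. By 1\*, the lock remains on the face of $E$ spanned by its improving edges, provided that this face lies in a nonvertical facet. The inequality of that facet then keeps the group tight.

In (ii) and (iii), the stated edge is the only improving one. It is bounded, so it lies in a nonvertical facet.

In (i), the edge to the parent is improving, and it is the edge that leaves side $j$. At an exit it is the only improving edge, because the lock is not ready. At any other leaf, the forward corridor edge is also improving and the third edge is not. The two improving edges span a facet of the kind in Lemma 2(iv). Its only leaves are the present one and the next. ∎

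Number the leaves of each corridor from 1, in the forward direction.

**Lemma 8.** *A $q$-fair walk from the initial vertex follows the schedule: for each $r<T$, if it leaves position $p^r$, it does so to position $p^{r+1}$.*

**Proof.** We prove the claim by induction on $r$, together with the following assertion.

> $(H_r)$ When the walk first reaches $p^r$, each lock is at a leaf of its source tree. The lock that was due at $p^{r-1}$, if there is one, is at the exit of tree 2. Every other lock is in a long corridor, at a leaf numbered at most $S+qL+1$.

The initial vertex satisfies $(H_0)$. Assume $(H_r)$ with $r<T$. Call the consecutive times at which the walk has position $p^r$ the *stage*.

*Transit is quick.* In a transit tree $j$, the same inequality, that of side $j$, is attractive at every leaf. By fairness, a lock spends at most $q$ times of the stage at leaves of this tree. It also spends at most $q$ times at each nonleaf vertex. By Lemma 7, it visits at most $h$ nonleaf vertices and then enters the next tree at its first leaf. So each lock spends at most $2q(h+1)=S$ times of the stage in transit trees.

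We must check that Lemma 7 applies throughout this argument. The leaf number of a lock rises by at most $q$ within a transit tree. By $(H_r)$ and (3), the lock cannot reach the exit of a long source tree, nor the exit of a transit tree that it entered at the first leaf. The only lock that can be at an exit in transit is the one that was due at $p^{r-1}$. That lock is not ready, because $p_i$ has changed parity while $\pi_i$ is unchanged.

*The stage is not too long.* The due lock has target 2, whose corridor has $L$ leaves. At each leaf before the exit, Lemma 7(iii) applies. At the exit, the only improving edge of this lock is the one that advances its digit. So the due lock spends at most $q$ times at each leaf, and the stage contains at most $S+qL$ times.

*No other lock opens.* Every other lock has a target with a long corridor. It enters that corridor at the first leaf and gains at most one leaf per step. Its leaf number there is therefore at most $S+qL+1$, even after the step that ends the stage. By (3), it does not reach the exit. Hence Lemma 7 keeps its group tight at every step from a vertex of the stage.

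*The stage is long enough.* The position can now change only through the release of the group of the due lock, which requires that lock to be at the exit of tree 2. Since all other groups stay tight, the new position is $p^{r+1}$. The due lock remains at its exit, because neither of the two sides of $Q$ there is attractive.

Before this step, the due lock has been in its source tree and at each of the $L$ leaves of corridor 2. So the stage contains at least $L+1>S$ times. At the last of them, every lock has completed its transit and is at a leaf of its target tree. By Lemma 7(iii) and the bound on leaf numbers, $(H_{r+1})$ holds. ∎

**Theorem 9.** *There is an absolute constant $C$ with the following property. Let $d\ge18$, $q\ge1$ and $n\ge Cdq^2\log2q$ be integers. Then there is a nondegenerate* (LP) *with at most $n$ variables, at most $d$ of them nonbasic, and rational data of size polynomial in $n$, together with a feasible basis $\beta_0$, such that:*

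(i) *every $q$-fair walk from $\beta_0$ to an optimal basis has at least*

$$\left(\frac{n}{Cdq^2\log2q}\right)^{\lfloor d/6\rfloor-2} \tag{8}$$

*steps;*

(ii) *some simplex path from $\beta_0$ reaches an optimal basis in at most $3n$ pivots.*

**Proof.** Take $k=\lfloor d/6\rfloor-2$ and $M=\lfloor n/(Cdq^2\log2q)\rfloor$. Then $6k+12\le d$. If $C$ is large enough, (5) gives $n'\le n$. Apply Lemma 1 to $P$, and let $\beta_0$ correspond to the initial vertex. Part (ii) is Lemma 6.

By Lemma 5(ii), no vertex with position $p^r$, $r<T$, is optimal. By Lemma 8, a $q$-fair walk to an optimal basis therefore has at least $T$ steps. By (1), $T\ge(M+1)^k$, which is at least (8). ∎

## 6. Some fair methods

If $n\ge(Cdq^2\log2q)^2$, then (8) is at least $n^{(\lfloor d/6\rfloor-2)/2}$. To apply the theorem, it remains only to bound the waiting time of a method.

**Corollary 10.** *Under the hypotheses of Theorem 9, the bound* (8) *holds for each of the following kinds of walk from $\beta_0$ to an optimal basis, with $q$ as stated.*

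(i) *The nonbasic variables are kept in a list, with any initial order, and leaving variables are appended to it. In at least one of every $g$ consecutive steps, the first attractive variable in the list enters. The other steps are arbitrary. Here $q=gd$.*

(ii) *Each step chooses a set of attractive variables and optimizes over these and the basic variables. A variable that is attractive at $q$ consecutive bases is chosen at one of them.*

(iii) *At each step, conditionally on the past, each attractive variable enters with probability at least $\omega>0$. Here $q=\lceil\omega^{-1}(d+2)\ln n\rceil$, and the bound holds with probability at least $1-1/n$.*

**Proof.** (i) Suppose that a variable is attractive at $gd+1$ consecutive bases. At least $d$ of the intervening steps then remove a variable that precedes it in the list. But at most $d-1$ variables precede it, and none is ever inserted ahead of it.

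(ii) By nondegeneracy, no chosen variable is attractive after the optimization.

(iii) A walk has fewer than $n^d$ steps. Fix a time and one of the at most $d$ variables attractive at that time. The conditional probability that it stays attractive for $q$ further steps is at most $(1-\omega)^q\le n^{-d-2}$. Summing over times and variables shows that the walk is $q$-fair with probability at least $1-1/n$. ∎

With $g=1$ and one entering variable per step, (i) is the least recently basic rule. That rule therefore needs $n^{\Omega(d)}$ pivots in the worst case once $n$ exceeds a suitable polynomial in $d$. Taking $d$ to be a small multiple of $(n/\log n)^{1/3}$ gives the bound $2^{\Omega((n/\log n)^{1/3})}$ in terms of $n$ alone.

With $q=1$, (ii) moves at each step to the best point reachable by any direction that satisfies the conditions of [10]. With $\omega=1/d$, (iii) includes the random edge rule. The bound $n^{\Omega(d)}$ persists whenever $g$ or $1/\omega$ is polynomial in $d$ and $n$ is a sufficiently large polynomial in $d$. For example, it applies to a rule that follows a shortest simplex path with probability $0.99$ at each step and otherwise takes a random improving edge. The proof of (iii) also covers rules that take a random edge once every $g$ steps, with $q$ multiplied by $g$.

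**Corollary 11.** *Suppose that a pivot rule solves every nondegenerate* (LP) *with an optimal solution, from every feasible basis, in a number of pivots polynomial in the input size. Then for each $\epsilon\in(0,\frac12)$ there is a fixed $d$ with the following property. For all large $n$, there is a program with at most $n$ variables, at most $d$ of them nonbasic, on which the rule leaves some variable attractive at more than $\lfloor n^{1/2-\epsilon}\rfloor$ consecutive bases.*

**Proof.** Take $q=\lfloor n^{1/2-\epsilon}\rfloor$. For fixed $d$ and large $n$, (8) is at least $n^{\epsilon(\lfloor d/6\rfloor-2)}$. The input size is bounded by a polynomial in $n$ that does not depend on $d$. So for a sufficiently large fixed $d$, the path of the rule is shorter than (8) and cannot be $q$-fair. ∎

## 7. Discussion

In [10] the chronological order selects among nonbasic variables that are already positive. Using the same order to select the variable that moves gives the least recently basic rule, which is due to Johnson (see Cunningham [4]). Thomas [14] proved an exponential bound for this rule on abstract cube orientations, which need not come from linear programs.

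Lower bounds on linear programs are known for the rules of Cunningham [2] and Zadeh [5], and for random edge [8]. For random edge, the bound of [8] is stronger than ours as a function of $n$ alone. Ours has the optimal order $n^{\Omega(d)}$ when $n$ is a sufficiently large polynomial in $d$, and it allows the probabilities to be biased by an adviser who knows the whole program. Black [3] treats families of shadow and steepest edge rules. Disser, Loho, Maat and Mosis [6] treat rules that see the candidates through rankings. Theorem 9 makes no assumption on what a rule sees or remembers.

The case $q=1$ of Corollary 10(ii) is Kaibel's BottomTop algorithm. Exponential examples were known on abstract cubes [13] and for its counterpart in games [7], and Maat [12] gives a direct translation of such games into linear programs. We do not regard that case as the new contribution.

Several ideas in the construction have precedents. The counter is a deformed product of polygons in the manner of Amenta and Ziegler [1]. Postponing a profitable move by repeatedly offering small competing moves is the principle of Friedmann's counters [7, 8]. A polyhedron in which a long polygonal boundary is joined by a tree of logarithmic depth appears in Kaibel and Kukharenko [9]. Our addition is the rotating lock. It takes a long time to open, it is reset in few moves from anywhere in a corridor, and its behavior does not depend on how a fair method orders its choices.

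The theorem has two limitations. First, it concerns walks between extreme points. It does not cover methods of [10], such as the reduced gradient method, that release zero variables at other points. Second, it is informative only for $q$ somewhat below $\sqrt n$, so it does not apply to rules whose only guaranteed waiting bound is of order $n$. One factor of $q$ in the length of a long corridor allows time for the resets. The other allows for a method that delays the due lock while hurrying the rest. We do not know whether the exponent $\frac12$ in Corollary 11 can be raised to 1.
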